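\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\R{{\mathbb R}}
\def\cE{{\cal E}}
\def\cL{{\cal L}}

\title{Nonlinear Stability and Locking of Physics-Informed Random Projection Neural Networks for Stiff ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse physics-informed random projection neural networks (PI-RPNNs), and time-marching residual minimization in general, on nonlinear stiff ODEs. For every gradient system, every architecture and every constant step size $h$, we prove that the energy plus one quarter of the integrated squared residual never increases, provided that each window is trained at least as well as the time reflection of the preceding one. For semilinear gradient systems and exact minimization over alternately reflected features, the decrease is strict away from equilibria, under a step restriction independent of stiffness and dimension. We then show that stiffness does restrict convergence. Take an unregularized, exactly minimized PI-RPNN with an odd number $N$ of Gaussian features of fixed widths and $M\ge2N$ equidistant collocation points, the last of which has a sufficiently large weight. Apply it to singularly perturbed systems of stiffness $\lambda$, with data on a slow manifold obeying a given slope bound. As $h\to0$ and $\lambda h\to\infty$, it converges on all these systems if and only if $\lambda h^{N+1}\to0$. Rescaling the fast residuals restores order $N$ uniformly in the stiff regime. Finally, the energy law yields gradient systems on which networks of fixed size need a number of windows polynomial in $\lambda$, while backward Euler needs a bounded number.
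\end{abstract}

\section{Introduction}
Neural networks were trained on the residual of a differential equation in \cite{lagaris}, and the idea is now in wide use under the name of physics-informed neural networks (PINNs) \cite{raissi}. For initial value problems, one often divides the time axis into windows and trains on them in succession \cite{krishnapriyan,wight}. Physics-informed random projection neural networks (PI-RPNNs) do so with a frozen random hidden layer, and they have been reported to compete with established stiff solvers on nonlinear benchmarks \cite{fgrs}. Other experiments show PINNs failing on stiff kinetics \cite{ji}. This raises the question of whether residual minimization is a stiff solver in the sense of numerical analysis. Such a solver should be stable for large steps, and its error should not grow with the stiffness.

Fabiani, Bollt, Siettos and Yannacopoulos \cite{fbsy} took up this question for linear equations with constant coefficients. They analysed the stability and consistency of PI-RPNNs in the limit of flat Gaussian features, and suggested an extension to nonlinear systems near steady states. The history of Runge--Kutta methods shows that linear stability does not settle the matter \cite{prothero}. Two standard further tests are energy decay on gradient systems \cite{humphries,hl} and convergence on singularly perturbed systems \cite{hlr,hw}.

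For neural solvers, energy stability has been obtained by giving up the residual loss in favour of minimizing movements, Onsager's principle or Galerkin projection \cite{hu,jing,qiao,tang}. Jing, Dong and Zhao \cite{jing} point out that the existing energy-informed residual formulations do not establish an unconditional energy inequality for inexactly trained networks. The stability estimates of \cite{munoz} for linear parabolic problems bound the error by the residuals accumulated over all steps. The difficulty in going further is that each step is a nonconvex minimization with a nonzero residual. One has to control that residual from a starting value that already carries the errors of the earlier windows.

We carry out both tests for residual minimization, with opposite outcomes.
\begin{itemize}
\item \emph{Stability is unconditional on gradient systems.} Let $L_n$ be the integral loss attained on window $n$ for $\dot u=-\nabla E(u)$. If each window does at least as well as the time reflection of the previous one, then $E(u_n)+L_n/4$ never increases (Theorem \ref{thm:energy}). This holds for every constant step size, for deep and random networks, without convexity and without global optimization. Theorems \ref{thm:semi} and \ref{thm:flat} add strict dissipation for exactly minimized RPNNs, under step restrictions that do not involve the stiffness.
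\item \emph{Convergence is conditional.} On singularly perturbed systems of stiffness $\lambda$, an oversampled PI-RPNN with $N$ features converges in the stiff regime exactly when $\lambda h^{N+1}\to0$. Theorem \ref{thm:sharp} proves this for data on the slow manifold, under explicit conditions on the features, the number of points and the weight of the last point. Far beyond the threshold, the global minimizer of the loss can almost stop moving. Theorem \ref{thm:deep} gives a related obstruction for trained networks of any depth.
\end{itemize}
To our knowledge, both the energy law and the threshold are new. The behaviour of the squared residual under time reversal is classical in fluctuation theory \cite{onsager}. The same expansion of the square gives De Giorgi's energy-dissipation functional, which is used for time stepping in \cite{jst,stefanelli}. We use it to compare consecutive windows. The failure of convergence is a form of locking, a phenomenon familiar from finite elements \cite{babuska}. A different failure of exact residual minimization, for a transonic Burgers problem, is described in \cite{esteve}.

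Section \ref{sec:setting} defines the schemes and determines the approximation order of the random features. Section \ref{sec:stab} treats stability and Section \ref{sec:conv} treats convergence. Section \ref{sec:ex} works out examples, including one on which the parameters proposed in \cite{fbsy} lock.

\section{PI-RPNNs as time-marching approximators for nonlinear ODEs}
\label{sec:setting}
Consider $\dot u=F(u)$, $u(0)=u_0\in\R^d$, and let $t_n=nh$. On window $n$ the approximation is
\[
\hat u(t_n+t)=u_n+v_n(t),\quad 0\le t\le h,\qquad u_{n+1}=u_n+v_n(h),
\]
where $v_n\in H^1(0,h;\R^d)$ and $v_n(0)=0$. A feedforward network ${\cal N}$ gives $v(t)={\cal N}(t)-{\cal N}(0)$. The RPNN of \cite{fbsy} is
\begin{equation}\label{eq:rpnn}
v(t)=h\sum_{j=1}^Nw_j\chi_j(t/h),\qquad \chi_j(s)=s\exp\big(-\alpha h^2\theta_j(s-\xi_j)^2\big),\qquad \xi_j=\frac jN .
\end{equation}
Here $\alpha>0$, the $\theta_j$ are independent and uniform on $[0,1]$, and only the $w_j\in\R^d$ are trained. The $\theta_j$ are drawn once and reused. We put $V_0=\operatorname{span}\{\chi_1,\dots,\chi_N\}$ and $V=\R\oplus V_0$, and use the same notation for other features $\chi_j\in C^1[0,1]$ with $\chi_j(0)=0$. Elements of $V$ are viewed as functions of $s$ or of $t=t_n+hs$. A prime denotes $d/ds$ and a dot denotes $d/dt$.

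We use two losses. The \emph{integral loss} is
\begin{equation}\label{eq:loss}
\cL(u_n;v)=\int_0^h|\dot v-F(u_n+v)|^2dt+{\cal R}(v),
\end{equation}
where ${\cal R}\ge0$ is an optional penalty on the parameters. The \emph{collocation loss} of \cite{fbsy} is
\begin{equation}\label{eq:coll}
\sum_{i=1}^M|\dot{\hat u}(c_i)-F(\hat u(c_i))|^2+\delta\sum_{j=1}^N|w_j|^2,\qquad c_i=t_n+\frac{ih}{M}.
\end{equation}

We say that the features have \emph{order $N$} if, for all small $h$, the space $V$ has a basis $q_0=1,q_1,\dots,q_N$ with
\begin{equation}\label{eq:order}
q_k(0)=0,\qquad \|q_k-s^k\|_{C^1[0,1]}\le Ch^{N+1-k},\qquad k=1,\dots,N.
\end{equation}
The space ${\cal P}_N$ of polynomials of degree at most $N$ has this property. The next result, in the spirit of the flat limits of \cite{driscoll}, establishes it for random features.

\begin{proposition}\label{prop:order}
If $N$ is odd and $\alpha>0$ is independent of $h$, the features \eqref{eq:rpnn} have order $N$ almost surely.
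\end{proposition}
\begin{proof}
Let $N=2r+1$ and $\epsilon=\alpha h^2$. Up to a constant factor, $\chi_j(s)/s$ equals
\[
\exp\big(\epsilon\theta_j(2\xi_js-s^2)\big)=\sum_{m=0}^{N-1}\beta_{mj}(\epsilon)\,\epsilon^{\lceil m/2\rceil}s^m+O(\epsilon^{r+1})\quad\text{in }C^1[0,1],
\]
where the $\beta_{mj}$ are polynomials with
\[
\beta_{2k,j}(0)=\frac{(-\theta_j)^k}{k!},\qquad \beta_{2k-1,j}(0)=-\frac{2\xi_j(-\theta_j)^k}{(k-1)!}.
\]
In $\det(\beta_{mj}(0))$, the monomial $\prod_{k=1}^r(\theta_{2k}\theta_{2k+1})^k$ has as coefficient a nonzero multiple of $\prod_{k=1}^r(\xi_{2k+1}-\xi_{2k})$. The determinant is therefore almost surely nonzero, and $(\beta_{mj}(\epsilon))$ has a bounded inverse for small $\epsilon$. Hence, for each $m<N$, the space $V_0$ contains a function $\epsilon^{\lceil m/2\rceil}s^{m+1}+O(h^{N+1})$. Since $2\lceil m/2\rceil\le m+1$, dividing by $\epsilon^{\lceil m/2\rceil}$ gives $q_{m+1}$.
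\end{proof}

\section{Nonlinear Stability Analysis of PI-RPNNs}
\label{sec:stab}
Throughout this section $F=-\nabla E$ with $E\in C^1(\R^d)$, and the loss is \eqref{eq:loss} unless stated otherwise. The \emph{mirror image} of a network $v$ is
\[
v^\flat(t)=v(h-t)-v(h).
\]
The curve $u_{n+1}+v_n^\flat$ retraces window $n$ backwards. For a feedforward network, $v^\flat$ has the same architecture as $v$: one replaces the first-layer parameters $(W,b)$ by $(-W,b+hW)$. For an RPNN, one keeps the output weights and uses the features $\chi_j^\flat(s)=\chi_j(1-s)-\chi_j(1)$. Since $v^{\flat\flat}=v$, this amounts to alternating between two fixed sets of features. We assume that ${\cal R}(v^\flat)={\cal R}(v)$, as is the case for a penalty on the output weights.

Write
\[
L_n=\cL(u_n;v_n),\qquad \cE_n=E(u_n)+\tfrac14L_n .
\]
Our only requirement on the training is
\begin{equation}\label{eq:mirror}
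L_{n+1}\le\cL(u_{n+1};v_n^\flat)\qquad\text{for all }n\ge0 .
\end{equation}
It holds for any optimizer that starts from $v_n^\flat$ and returns its best iterate. It also holds automatically for global minimizers over a feedforward architecture.

\subsection{The case of general gradient systems}
\begin{theorem}\label{thm:energy}
Let $E\in C^1(\R^d)$ and $h>0$, and let networks $v_0,v_1,\dots$ of any architecture satisfy \eqref{eq:mirror}. Then, for every $n$,
\[
\cE_{n+1}\le\cE_n\qquad\text{and}\qquad E(\hat u(t))\le\cE_n\quad\text{for all }t\ge t_n .
\]
\end{theorem}

\begin{remark}
Training errors therefore do not accumulate in the energy. The loss on the first window alone confines the solution, for all time, to the connected component of $\{E\le E(u_0)+L_0/4\}$ that contains $u_0$. If $E$ is coercive, the solution is bounded. All later losses obey the a priori bound $L_n\le4(\cE_0-\inf E)$.
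\end{remark}

\begin{proof}
For $u=u_n+v_n$ and $0\le\tau\le h$, the chain rule gives
\begin{equation}\label{eq:id}
\int_0^\tau|\dot u\pm\nabla E(u)|^2dt=\int_0^\tau\big(|\dot u|^2+|\nabla E(u)|^2\big)dt\pm2\big(E(u(\tau))-E(u(0))\big).
\end{equation}
For $\tau=h$, replacing $u(t)$ by $u(h-t)$ leaves the integral on the right unchanged and reverses the sign of the last term. Thus
\begin{equation}\label{eq:rev}
\cL(u_{n+1};v_n^\flat)=L_n-4\big(E(u_{n+1})-E(u_n)\big),
\end{equation}
and \eqref{eq:mirror} yields $\cE_{n+1}\le\cE_n$. Subtracting the two identities \eqref{eq:id} gives $4(E(u(\tau))-E(u_n))\le L_n$. So $E(\hat u)\le\cE_n$ on window $n$, and by monotonicity on all later windows.
\end{proof}

\begin{remark}
The proof uses only the chain rule along trial curves. It applies without change to gradient flows in a Hilbert space whenever that rule holds. An example is the Allen--Cahn equation with smooth periodic data and smooth periodic networks $v(t,x)={\cal N}(t,x)-{\cal N}(0,x)$.
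\end{remark}

With finitely many collocation points, one additional scalar term keeps the law exact. Take nodes $\tau_i\in[0,h]$ and weights $b_i>0$, and use the nodes $h-\tau_i$ on every second window. For a $C^1$ curve $u=u_n+v$, define
\begin{align}
D&=E(u(h))-E(u(0))-\sum_ib_i\langle\dot u,\nabla E(u)\rangle(\tau_i),\nonumber\\
\cL^c(u_n;v)&=\sum_ib_i|\dot u+\nabla E(u)|^2(\tau_i)+4\max\{D,0\}+{\cal R}(v).\label{eq:hinge}
\end{align}

\begin{proposition}
If $\cL$ is replaced by $\cL^c$ in the definition of $L_n$ and in \eqref{eq:mirror}, then $E(u_{n+1})\le\cE_{n+1}\le\cE_n$ for every $n$.
\end{proposition}
\begin{proof}
Since $4\max\{D,0\}=2D+2|D|$, we have
\[
\cL^c=\Big[\sum_ib_i\big(|\dot u|^2+|\nabla E(u)|^2\big)(\tau_i)+2|D|+{\cal R}(v)\Big]+2\big(E(u(h))-E(u(0))\big).
\]
Reflection changes $D$ into $-D$ and leaves the bracket unchanged. Hence \eqref{eq:rev} holds for $\cL^c$. Finally, $\cL^c\ge0$.
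\end{proof}

\subsection{Asymptotic stability of PI-RPNNs}
We next show that $\cE_n$ decreases strictly away from equilibria. In this subsection ${\cal R}=0$, the windows use the features $\chi_j$ and $\chi_j^\flat$ alternately, and each $v_n$ is a global minimizer of \eqref{eq:loss}. We assume that $\chi_j(1)\ne0$ for some $j$, which holds for every draw of \eqref{eq:rpnn}.

\begin{theorem}\label{thm:semi}
There are constants $c,c_0>0$, depending only on the space $V$, with the following property. Let $E(u)=\frac12\langle Au,u\rangle+P(u)$, where $A$ is any symmetric positive semidefinite matrix and $\nabla P$ has Lipschitz constant $\Lambda$. If $h\Lambda\le c_0$, then the minimizers exist and
\begin{equation}\label{eq:strict}
\cE_{n+1}\le\cE_n-ch|\nabla E(u_n)|^2,\qquad |u_{n+1}-u_n|\le4h|\nabla E(u_n)| .
\end{equation}
In particular, $\nabla E(u_n)\to0$ if $E$ is bounded below. If moreover $|\nabla E|^2\ge2\gamma(E-\inf E)$ for some $\gamma>0$, then
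\[
\cE_{n+1}-\inf E\le\Big(1-\frac{4c\gamma h}{2+\gamma h}\Big)(\cE_n-\inf E).
\]
\end{theorem}

\begin{proof}
Replacing $E$ by $hE$ reduces the proof to $h=1$. We assume $\Lambda\le1/2$ and write $\|\cdot\|$ for the $L^2(0,1)$ norm. Constants depend only on the feature space of the current window, which we call $V$. There are only two such spaces.

\emph{Step 1: alternating minimization.} For $z\in V^d$ set
\[
G(z)=\|z'\|^2+\|\nabla E(z)\|^2+2E(z(0))+2E(z(1)).
\]
Let $u=u_n+v_n$. By \eqref{eq:id},
\begin{equation}\label{eq:alt}
4\cE_n=G(u)=\min_{z(0)=u(0)}G(z),\qquad 4\cE_{n+1}=\min_{z(1)=u(1)}G(z).
\end{equation}

\emph{Step 2: a quadratic model.} Put $g=\nabla E(u_n)$ and $\|w\|_A^2=|w(0)|^2+\|w'\|^2+\|Aw\|^2$. Since $V$ is finite-dimensional, $\sup|w|+\sup|Aw|\le C\|w\|_A$ on $V^d$, with $C$ independent of $A$ and $d$. If $w(0)=0$, then
\[
\|w'+Aw\|^2=\|w\|_A^2+\langle Aw(1),w(1)\rangle\ge\|w\|_A^2,
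\]
and so $\cL(u_n;w)^{1/2}\ge(1-\Lambda)\|w\|_A-|g|$. Minimizers therefore exist. As $\cL(u_n;0)=|g|^2$, they satisfy $\|v_n\|_A\le4|g|$. This proves the second bound in \eqref{eq:strict}. For the first, Theorem \ref{thm:energy} allows us to assume $g\ne0$.

Let $e(z)=\langle g,z\rangle+\frac12\langle Az,z\rangle$, and define the convex quadratic function
\[
Q(w)=\|w'\|^2+\|g+Aw\|^2+2e(w(0))+2e(w(1)).
\]
The Lipschitz bound on $\nabla P$ gives, for each fixed $R$,
\begin{equation}\label{eq:model}
|G(u_n+w)-4E(u_n)-Q(w)|\le C_R\Lambda|g|^2\qquad\text{if }\|w\|_A\le R|g| .
\end{equation}

\emph{Step 3: a descent direction.} Let $\lambda_k\ge0$ be the eigenvalues of $A$, and let $g_k$ be the components of $g$ in an orthonormal eigenbasis. Since $v_n(0)=0$,
\[
Q(v_n)=\|v_n'+Av_n+g\|^2\ge\sum_km(\lambda_k)g_k^2,\qquad m(\lambda)=\min_{\chi\in V_0}\|\chi'+\lambda\chi+1\|^2 .
\]
As $\lambda\to\infty$, $m(\lambda)$ tends to the squared distance from $1$ to $V_0$, which is positive. The constant function $w_*=-(I+A)^{-1}g$ satisfies $\|w_*\|_A\le|g|$ and
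\[
Q(w_*)=-\sum_k\frac{3+2\lambda_k}{(1+\lambda_k)^2}\,g_k^2 .
\]
For $z=v_n-w_*$, convexity therefore gives
\[
DQ(v_n)z\ge Q(v_n)-Q(w_*)\ge c_1|g|^2,\qquad c_1=\inf_{\lambda\ge0}\Big(m(\lambda)+\frac2{1+\lambda}\Big)>0 .
\]

\emph{Step 4: splitting the direction.} Fix $\chi\in V_0$ with $\chi(1)=1$, and put $z_0=\chi\,z(1)$ and $z_1=z-z_0$. Then $z_0(0)=0$, $z_1(1)=0$ and $\|z_i\|_A\le C|g|$. For one index $i$ we have $DQ(v_n)z_i\ge c_1|g|^2/2$. By \eqref{eq:model}, for $0<\tau\le1$,
\[
G(u-\tau z_i)\le G(u)-\big(\tfrac12c_1\tau-C\tau^2-C\Lambda\big)|g|^2 .
\]
Choose $\tau$, and then $c_0$, so that the bracket is at least some $4c>0$. The first part of \eqref{eq:alt} excludes $i=0$. Hence $i=1$, and the second part gives \eqref{eq:strict}.

Returning to general $h$, summation of \eqref{eq:strict} gives $\nabla E(u_n)\to0$. The last claim follows from $L_n\le h|\nabla E(u_n)|^2$, which implies $\cE_n-\inf E\le(\frac1{2\gamma}+\frac h4)|\nabla E(u_n)|^2$.
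\end{proof}

Near a nondegenerate minimum no step restriction remains.

\begin{corollary}
Let $E\in C^2$, $\nabla E(u_*)=0$, and let $A=\nabla^2E(u_*)$ be positive definite. For every $h>0$, the iterates converge geometrically to $u_*$ if $u_0$ is close enough to $u_*$.
\end{corollary}
\begin{proof}
Take $u_*=0$ and $E(0)=0$. Multiply $E-\frac12\langle Au,u\rangle$ by a smooth cutoff at scale $\rho$ that equals one for $|u|\le\rho$. For small $\rho$, the resulting energy $\tilde E$ is strongly convex and satisfies $h\Lambda\le c_0$. Let $E_\rho=\min_{|u|=\rho}E>0$. By \eqref{eq:id}, a trial curve that starts at $u_n$ in the ball and satisfies $E(u_n)+\cL/4<E_\rho$, for either energy, stays in the ball. There the two losses agree. If $u_0$ is close enough to $0$, then $\cE_0<E_\rho$. Theorem \ref{thm:energy} and induction show that the two schemes have the same minimizers on every window. Now apply Theorem \ref{thm:semi} to $\tilde E$.
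\end{proof}

In the limit $\alpha h^2\to0$ studied in \cite{fbsy}, every feature tends to $s$. For this limiting feature the stiff part need not be linear.

\begin{theorem}\label{thm:flat}
Let $V_0=\operatorname{span}\{s\}$, and let $E\in C^2$ be coercive with $\nabla^2E\ge-\Lambda I$, $\Lambda\ge0$. If $h\Lambda<2$, then
\[
\cE_{n+1}\le\cE_n-\frac{3-h\Lambda}{8h}|u_{n+1}-u_n|^2\qquad\text{and}\qquad\nabla E(u_n)\to0 .
\]
For convex $E$ this holds for every $h$.
\end{theorem}
\begin{proof}
By \eqref{eq:id}, the loss of the segment from $a$ to $b$ is
\[
J(a,b)=\frac{|b-a|^2}h+h\int_0^1|\nabla E(a+s(b-a))|^2ds+2E(b)-2E(a),
\]
which is coercive in $b$. Let $a=u_n$, $b=u_{n+1}$ and $m=(a+b)/2$. By minimality,
\[
L_n+L_{n+1}\le J(a,m)+J(b,m)=J(a,b)+J(b,a)-\frac{3|b-a|^2}{2h}+4E(m)-2E(a)-2E(b).
\]
The last three terms sum to at most $\Lambda|b-a|^2/2$. Since $J(a,b)=L_n$ and $J(b,a)=L_n+4E(a)-4E(b)$, the inequality follows. Thus $(u_n)$ is bounded and $u_{n+1}-u_n\to0$. Every limit point $a$ therefore minimizes $J(a,\cdot)$. Differentiation gives $(2I+h\nabla^2E(a))\nabla E(a)=0$, and so $\nabla E(a)=0$.
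\end{proof}

\section{Convergence Analysis for Nonlinear Stiff Systems}
\label{sec:conv}
A stiff residual heavily penalizes the distance from the slow manifold. If the manifold is curved, a network may reduce this penalty by following a shorter piece of it. We now determine when this happens.

\subsection{The case of singularly perturbed systems}
Consider
\begin{equation}\label{eq:sp}
\dot x=f(x,y),\qquad\dot y=\lambda g(x,y),\qquad\lambda\ge1,
\end{equation}
with $x$ and $y$ of any dimensions. We assume that $f$ and $g$ are smooth, that $f$ and each derivative of $f$ and $g$ of positive order are bounded, and that $\langle g_yz,z\rangle\le-|z|^2$ for all $z$. Then $g(x,y)=z$ has a unique solution $y=\Gamma(x,z)$, with bounded derivatives. Let ${\cal C}_S$ be the class of these systems whose critical manifold $\varphi_0(x)=\Gamma(x,0)$ has slope $\sup\|D\varphi_0\|\le S$.

We use the standard approximation of the slow manifold. Set
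\[
z_k=\lambda^{-1}D\varphi_k\,f(\cdot,\varphi_k),\qquad\varphi_{k+1}=\Gamma(\cdot,z_k),\qquad z_{-1}=0 .
\]
By induction, $z_k-z_{k-1}$ and $\varphi_{k+1}-\varphi_k$ are $O(\lambda^{-k-1})$, together with each of their derivatives. Hence $\varphi=\varphi_N$ and $\bar f(x)=f(x,\varphi(x))$ have derivatives bounded uniformly in $\lambda$, and
\begin{equation}\label{eq:inv}
\lambda g(x,\varphi(x))=D\varphi(x)\bar f(x)+O(\lambda^{-N}),\qquad\|\varphi-\varphi_0\|_{C^1}=O(\lambda^{-1}).
\end{equation}
We call the data \emph{well prepared} if $y_0=\varphi(x_0)+O(\lambda^{-N-1})$. This excludes an initial layer.

In this subsection the same features are used on all windows. On each window we take a global minimizer of
\begin{equation}\label{eq:wloss}
\ell^2=\sum_{i=1}^M\omega_i\big(|r_x(c_i)|^2+|r_y(c_i)|^2\big),\qquad r_x=\dot x-f,\qquad r_y=\sigma(\dot y-\lambda g).
\end{equation}
Here $\omega_1=\dots=\omega_{M-1}=1$, $\omega_M=\omega\ge1$ and $0<\sigma\le1$. The choice $\omega=\sigma=1$ is \eqref{eq:coll} with $\delta=0$. Define
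\[
\mu=\sigma\lambda,\qquad\kappa=\frac1\omega\min\Big\{\sum_{i=1}^M\omega_i\psi(i/M)^2:\ \psi\in{\cal P}_N,\ \psi(0)=1\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let the features have order $N$, let $M>N$, and let $S>0$ satisfy
\begin{equation}\label{eq:kappa}
(1+S^2)\kappa<1 .
\end{equation}
\begin{itemize}
\item[(a)] For each system in ${\cal C}_S$ with well-prepared data and each $T>0$, there are $K,h_0,C>0$, independent of $h,\lambda,\sigma$, such that
\[
\max_{t_n\le T}|u_n-u(t_n)|\le C\mu h^{N+1}\qquad\text{if }h\le h_0\text{ and }\mu h\ge K .
\]
\end{itemize}
Suppose in addition that the interval $[N+2,M+1]$ contains a prime.
\begin{itemize}
\item[(b)] There are a system in ${\cal C}_S$, with well-prepared data and exact slow component $x(t)=t$, and constants $h_0,C_1>0$, such that
\[
|x_n|\le C_1t_n(\mu h^{N+1})^{-1/(N+1)}\qquad\text{if }t_n\le1,\ h\le h_0\text{ and }\mu h^{N+1}\ge C_1^{N+1}.
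\]
\item[(c)] Let $\sigma=1$, and take a sequence of pairs $(h,\lambda)$ with $h\to0$ and $\lambda h\to\infty$. Then $\max_{t_n\le1}|u_n-u(t_n)|\to0$ for every system in ${\cal C}_S$ with well-prepared data if and only if $\lambda h^{N+1}\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
By Proposition \ref{prop:order}, the theorem applies almost surely to the features \eqref{eq:rpnn} with odd $N$ and fixed $\alpha$. The constants depend on the draw. The prime exists whenever $M\ge2N$, by Bertrand's postulate. The choice $\psi=1-s$ gives $\kappa\le M/(3\omega)$, so \eqref{eq:kappa} holds if $\omega>M(1+S^2)/3$.

Equal weights can also suffice. For $\omega=1$ and $M=N+1$, the only constraint on the values of $\psi$ is that their $M$th difference vanishes, and so $\kappa=1/(\binom{2M}M-1)$. For instance, all the hypotheses hold for $N=9$, $M=10$ and $S=400$. In that case a single surplus collocation point produces the step restriction.
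\end{remark}

\begin{remark}
Part (a) also supplies a remedy when the fast variables are known. For $\lambda h\ge K$, the choice $\sigma=K/(\lambda h)$ gives the error bound $CKh^N$, uniformly in $\lambda$. Radau IIA methods have error bounds uniform in the stiff regime without any such scaling \cite{hlr}.
\end{remark}

The proof rests on two lemmas. The first shows that the distance from the slow manifold is damped from one window to the next, on both sides of the threshold. On window $n$, let $X$ solve $\dot X=\bar f(X)$ with $X(t_n)=x_n$, and put $c_0=t_n$.

\begin{lemma}\label{lem:damp}
Under the assumptions of part (a), there are $K,h_0,C$ such that the following holds for $h\le h_0$ and $\mu h\ge K$. Minimizers of \eqref{eq:wloss} exist, and on every window they satisfy
\[
\max_{0\le i\le M}|y(c_i)-\varphi(x(c_i))|\le\frac{C\beta}\mu,\qquad\|x-X\|_\infty\le Ch\beta,\qquad\beta=\min\{1,\mu h^{N+1}\}.
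\]
\end{lemma}
\begin{proof}
We take $K\ge1$ and $h\le1$, so that $\lambda^{-1}\le h$ and $h^N\le\beta$. The constants $C$ below do not depend on $K,h,\lambda,\sigma,n$. Since $M>N$, equivalence of norms on ${\cal P}_N$ and \eqref{eq:order} give, for $z\in V$ and small $h$,
\begin{equation}\label{eq:inverse}
\|z\|_\infty+h\|\dot z\|_\infty\le C\max_{i\ge1}|z(c_i)|,\qquad\|z-z(t_n)\|_\infty\le Ch\max_{i\ge1}|\dot z(c_i)| .
\end{equation}
Let $Y=\varphi(X)$ and $\hat X=\sum_{k=0}^NX^{(k)}(t_n)h^kq_k/k!$, and define $\hat Y$ likewise. By \eqref{eq:order}, these approximate $X$ and $Y$ with error $O(h^{N+1})$, and their time derivatives with error $O(h^N)$. Every trial curve can be written as
\[
x=\hat X+a,\qquad y=\hat Y+b,\qquad a(t_n)=0,\qquad b(t_n)=\eta_n:=y_n-\varphi(x_n),
\]
where $a$ and $b$ have components in $V$. Put
\[
\eta=y-\varphi(x),\qquad H=\int_0^1g_y(x,\varphi(x)+\tau\eta)\,d\tau,\qquad B=D\varphi(x_n).
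\]
Then $H\eta=g(x,y)-g(x,\varphi(x))$ and $|H\eta|\ge|\eta|$. From \eqref{eq:inv} and Taylor's theorem,
\begin{align}
r_x&=\dot a+O(|a|+|b|+h^N),\label{eq:rx}\\
r_y&=\sigma\dot b-\mu H\eta+O(|a|+h^N),\label{eq:ry}\\
\eta&=b+O(|a|+h^{N+1}),\label{eq:eta1}\\
\eta&=b-Ba+O(h|a|+|a|^2+h^{N+1}).\label{eq:eta2}
\end{align}
We shall derive a recursion for
\[
\zeta_n=\mu\,|g(x_n,y_n)-g(x_n,\varphi(x_n))|\ge\mu|\eta_n| .
\]
Write $\epsilon=K^{-1}+h^{1/2}$.

\emph{Step 1: the loss controls the curve.} Take any trial curve, with loss $\ell^2$, and put $m=\ell+h^N$ and $D=\|a\|_\infty+\|b\|_\infty$. By \eqref{eq:inverse}--\eqref{eq:eta1},
\begin{gather*}
\|a\|_\infty\le Ch(m+D),\qquad\mu\max_{i\ge1}|\eta(c_i)|\le C(m+D/h),\\
\|b\|_\infty\le C\Big(\max_{i\ge1}|\eta(c_i)|+\|a\|_\infty+h^{N+1}\Big).
\end{gather*}
As $\mu h\ge K$, these give $D\le Chm+C(h+K^{-1})D$. For small $\epsilon$ we conclude that
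\begin{equation}\label{eq:step1}
D\le Chm,\qquad\mu\max_{i\ge1}|\eta(c_i)|\le Cm .
\end{equation}
In particular the loss is coercive, and minimizers exist. Let $\ell_n^2$ be the minimum.

\emph{Step 2: the loss controls the next offset.} Suppose that $m=\ell_n+h^N\le h^{-1/2}$. The components of $b-Ba$ lie in $V$. By \eqref{eq:eta2}, \eqref{eq:step1} and \eqref{eq:inverse},
\[
\|\dot b-B\dot a\|_\infty\le C(\epsilon m+h^N).
\]
Inserting this and \eqref{eq:rx} into \eqref{eq:ry} gives
\[
\mu H\eta=\sigma Br_x-r_y+O(\epsilon\ell_n+h^N).
\]
At $c_M=t_{n+1}$ we have $|r_x|^2+|r_y|^2\le\ell_n^2/\omega$. Also $\|B\|\le S+Ch$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:step2}
\zeta_{n+1}\le\Big(\sqrt{(1+S^2)/\omega}+C\epsilon\Big)\ell_n+Ch^N .
\end{equation}

\emph{Step 3: the offset controls the loss.} Suppose that $\zeta_n\le h^{-1/2}$. Take the polynomial that defines $\kappa$ and replace each $s^k$ by $q_k$. This gives $\psi\in V$, bounded in $C^1[0,1]$, with $\psi(t_n)=1$ and $\sum_i\omega_i\psi(c_i)^2\le\omega\kappa+Ch$. We compare the minimizer with two trial curves, one moving and one stationary in $x$:
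\[
(\hat X,\ \hat Y+\psi\eta_n)\qquad\text{and}\qquad(x_n,\ \varphi(x_n)+\psi\eta_n).
\]
We have $|\eta_n|\le h\zeta_n/K$. Along both curves, therefore, $|\dot\psi\eta_n|\le C\epsilon\zeta_n$, and $H$ differs from its initial value $H_n$ by $O(h+|\eta_n|)=O(\epsilon)$. For the first curve, \eqref{eq:rx}--\eqref{eq:eta1} give
\[
(r_x,r_y)=(0,-\psi\mu H_n\eta_n)+O(\epsilon\zeta_n+\mu h^{N+1}).
\]
For the second, $f$ and $\lambda g(x_n,\varphi(x_n))$ are bounded, so the same formula holds with remainder $O(\epsilon\zeta_n+1)$. Since $\mu|H_n\eta_n|=\zeta_n$, we obtain
\begin{equation}\label{eq:step3}
\ell_n\le\big(\sqrt{\omega\kappa}+C\epsilon\big)\zeta_n+C\beta .
\end{equation}

\emph{Step 4: induction.} Fix $\rho$ with $\sqrt{(1+S^2)\kappa}<\rho<1$. For small $\epsilon$, \eqref{eq:step2} and \eqref{eq:step3} give $\zeta_{n+1}\le\rho\zeta_n+C\beta$. Well-prepared data satisfy $\zeta_0\le C\mu\lambda^{-N-1}\le C\beta$. Hence $\zeta_n+\ell_n\le C'\beta$, with $C'$ independent of $h$, for as long as the provisos of Steps 2 and 3 hold. Since $\beta\le1$, they hold for all $n$ by induction once $C'+1\le h_0^{-1/2}$. The lemma now follows from \eqref{eq:step1} and $|\eta_n|\le\zeta_n/\mu$.
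\end{proof}

The second lemma says that the powers of a nonconstant sample cannot all be fitted by ${\cal P}_N$. The congruence in its proof is due to von zur Gathen and Roche \cite{gathen}. For a function space $U$ on $[0,1]$, write $U^\sharp=\{(z(i/M))_{i=0}^M:z\in U\}$.

\begin{lemma}\label{lem:prime}
Suppose that $[N+2,M+1]$ contains a prime. There is $c>0$ such that every $z\in\R^{M+1}$ with $z_0=0$ and $\max_i|z_i|=1$ satisfies
\[
\max_{0\le k\le N+1}\operatorname{dist}(z^k,{\cal P}_N^\sharp)\ge c,
\]
where powers are taken componentwise.
\end{lemma}
\begin{proof}
By compactness, it suffices to exclude that $z^0,\dots,z^{N+1}$ all lie in ${\cal P}_N^\sharp$. If they do, they are linearly dependent, so $z$ takes at most $N+1$ distinct values. The indicator vector $e$ of $\{i:z_i=0\}$ is then a polynomial of degree at most $N$ in $z$. Thus $e$ is a nonconstant element of ${\cal P}_N^\sharp$ with entries $0$ and $1$.

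Let $p$ be the prime. Since $p-1>N$, the differences of $e$ of order $p-1$ vanish. As $(-1)^k\binom{p-1}k\equiv1\pmod p$, the sum of any $p$ consecutive entries of $e$ is divisible by $p$. These entries are therefore equal. The blocks overlap and cover $\{0,\dots,M\}$, so $e$ is constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Along the exact solution, \eqref{eq:inv} gives $\dot\eta=\lambda H\eta+O(|\eta|+\lambda^{-N})$. Since $\langle H\eta,\eta\rangle\le-|\eta|^2$ and $\lambda\ge1/h$ is large, $\eta=O(\lambda^{-N-1})$ for all time. On $[0,T]$, the exact $x$ is therefore within $O(h^{N+1})$ of the solution of $\dot x=\bar f(x)$ with the same initial value. By Lemma \ref{lem:damp}, the numerical $x_n$ follow this nonstiff equation with local error $O(h\beta)$. Gronwall's lemma gives $|x_n-x(t_n)|\le C\beta$. The same bound holds for $y$, because $y_n=\varphi(x_n)+O(\beta/\mu)$.

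(b) Let $p_j$ be smooth, compactly supported functions with $p_j(x)=x^j$ on $[-2,2]$. Consider
\begin{equation}\label{eq:test}
\dot x=1,\qquad\dot y_j=\lambda\big(\gamma p_j(x)-y_j\big),\quad j=2,\dots,N+1,
\end{equation}
with $x_0=0$ and $y_0=\varphi(0)$. For small fixed $\gamma>0$, this system lies in ${\cal C}_S$. Suppose that $|x_n|\le1$, and let $\Delta=\max_i|x(c_i)-x_n|$. By Lemma \ref{lem:damp} and \eqref{eq:inv}, we have $\Delta\le Ch\le1$ and
\[
y_j(c_i)=\gamma\,x(c_i)^j+O(1/\mu),\qquad i=0,\dots,M .
\]
If $\Delta>0$, put $z_i=(x(c_i)-x_n)/\Delta$. The functions $1$, $x$ and $y_j$ belong to $V$. Expanding $(x-x_n)^k$ therefore gives
\[
\operatorname{dist}(z^k,V^\sharp)\le\frac C{\mu\Delta^{N+1}},\qquad k=0,\dots,N+1 .
\]
By \eqref{eq:order}, $V^\sharp$ tends to ${\cal P}_N^\sharp$ as $h\to0$. Lemma \ref{lem:prime} now yields $|x_{n+1}-x_n|\le\Delta\le C_1\mu^{-1/(N+1)}$. We may assume $C_1^{N+1}\ge K$, so that the hypothesis of (b) implies $\mu h\ge K$. That hypothesis also makes each increment at most $h$, so $|x_n|\le1$ persists for $t_n\le1$. Summing the increments proves (b).

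(c) Sufficiency follows from (a). Conversely, suppose that $\lambda h^{N+1}\ge c>0$ along a subsequence. Multiply $g$ in \eqref{eq:test} by a constant $R\ge1$ with $Rc\ge(2C_1)^{N+1}$. The new system is still in ${\cal C}_S$, and it is \eqref{eq:test} with $R\lambda$ in place of $\lambda$. Part (b) gives $|x_n|\le t_n/2$ along the subsequence for small $h$, whereas $x(t_n)=t_n$.
\end{proof}

\subsection{The case of arbitrary architectures}
Training the hidden layers does not remove the dependence on the stiffness. We return to the integral loss and consider the gradient flow of
\begin{equation}\label{eq:valley}
E(x,y)=\tfrac12(x-1)^2+\tfrac\lambda2|y-\phi(x)|^2,\qquad x\in\R,\quad\lambda\ge1,\quad\phi(0)=0,\quad u_0=0 .
\end{equation}
The minimum lies at $x=1$. The network $v=0$ has integrated squared residual $h$ on the first window, so the condition $L_0\le1$ below is mild for $h\le1$.

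\begin{theorem}\label{thm:deep}
Let the training satisfy \eqref{eq:mirror} and $L_0\le1$.
\begin{itemize}
\item[(a)] Let $\phi(x)=(x^2,\dots,x^{N+1})$. If the network, of any depth and with any activation, has a linear output layer fed by at most $N$ neurons, then
\[
|x_n|\le C_N\,n\,\lambda^{-1/(N+2)} .
\]
\item[(b)] Let $k\ge1$ be an integer, $\nu=\lambda^{1/(k+1)}$ and $\phi(x)=\nu^{-k}\sin\nu x$, so that the system is planar and the derivatives of $\phi$ up to order $k$ are bounded by one. If each window splits into at most $Z$ intervals on which the output $y$ is monotone, then
\[
|x_n|\le3\pi Z\,n\,\lambda^{-1/(k+1)} .
\]
\end{itemize}
In both cases, the exact flow and the backward Euler method in its minimizing form reduce $E$ geometrically, at rates bounded independently of $\lambda$.
\end{theorem}

\begin{remark}
One may take $Z=N$ for polynomials of degree $N$, and $Z=N+1$ for a shallow ReLU network with $N$ neurons. For these classes, reaching $x=1/2$ in case (b) requires $nN\ge c\lambda^{1/(k+1)}$, however the effort is divided between width and windows.
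\end{remark}

\begin{proof}
By Theorem \ref{thm:energy}, $\cE_n\le\cE_0\le3/4$ and $|x|\le3$ at all times. By \eqref{eq:id}, the integral of $|\dot u|^2+|\nabla E|^2$ over window $n$ is at most $L_n+2E(u_n)\le4\cE_n\le3$. Since $\nabla_yE=\lambda(y-\phi(x))$, it follows that
\begin{equation}\label{eq:area}
\int_{t_n}^{t_{n+1}}|y-\phi(x)|\,|\dot x|\,dt\le\frac3{2\lambda}.
\end{equation}

(a) On one window the curve lies in an affine subspace of $\R^{N+1}$ of dimension at most $N$. It therefore lies in a hyperplane $\langle e,u\rangle=b$ with $|e|=1$. The polynomial $p(\xi)=\langle e,(\xi,\phi(\xi))\rangle-b$ satisfies $|p(x)|\le|y-\phi(x)|$ along the curve. It has degree at most $N+1$, and its coefficient vector has norm at least one. Its Taylor coefficients at any point of $[-3,3]$ thus have norm at least $c_N$. Let $I$ be the interval between $x_n$ and $x_{n+1}$. Rescaling $I$ to unit length and using equivalence of norms gives $\int_I|p|\ge c_N'|I|^{N+2}$. By \eqref{eq:area}, $|I|\le C_N\lambda^{-1/(N+2)}$.

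(b) Suppose that $x$ changes by $3\pi/\nu$ or more on an interval where $y$ is monotone. For each value $\xi$ between the end values of $x$, let $Y(\xi)$ be the value of $y$ when $x$ first reaches $\xi$. Then $Y$ is monotone. Its domain contains an interval $I$ of length $\pi/\nu$, between consecutive extrema of $\phi$, on which $\phi$ is monotone in the opposite direction. Pairing points that are symmetric about the centre of $I$ gives
\[
\int_I|Y-\phi|\ge\int_I|\phi|=2\nu^{-k-1}=\frac2\lambda .
\]
By the area formula, this contradicts \eqref{eq:area}. Hence $|x_{n+1}-x_n|\le3\pi Z/\nu$.

Finally, on $\{E\le1/2\}$ we have $|x-1|\le(1+|\phi'(x)|)|\nabla E|$ and $\lambda|y-\phi(x)|^2\le|\nabla E|^2$. So $|\nabla E|^2\ge cE$ there, with $c$ independent of $\lambda$, and the exact flow satisfies $E\le\frac12e^{-ct}$. A minimizer $u_{n+1}$ of $E(u)+|u-u_n|^2/(2h)$ satisfies $E(u_{n+1})+\frac h2|\nabla E(u_{n+1})|^2\le E(u_n)$. This gives $E(u_{n+1})\le E(u_n)/(1+ch/2)$.
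\end{proof}

\section{Examples}
\label{sec:ex}
The following examples are treated analytically.

\subsection{Example 1: A scalar equation}
Take $E=\lambda u^2/2$, one feature $\chi$, and the integral loss with ${\cal R}=0$. With $z=\lambda h$, one step multiplies $u_n$ by
\[
1-z\chi(1)\frac{\int_0^1(\chi'+z\chi)\,ds}{\int_0^1(\chi'+z\chi)^2ds}.
\]
For $\chi=s+s^{10}$, this factor tends to $-293/253$ as $z\to\infty$. Repeating the same feature therefore makes the solution unbounded for large $z$. For $\chi^\flat$ the limit is $-293/1009$, and the alternating scheme contracts by about $0.34$ every two steps. Thus \eqref{eq:mirror} cannot be dropped from Theorem \ref{thm:energy}, even for exact minimizers.

The loss term in $\cE_n$ cannot be dropped either. For $\chi=s$, $\lambda=-1$ and $h=3$, the factor is $-1/2$, so $E(u_n)$ increases at every step if $u_0\ne0$.

\subsection{Example 2: The Kaps problem}
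The standard test problem \cite{dekker}
\begin{equation}\label{eq:kaps}
\dot x=y-x-x^2,\qquad\dot y=-2y-\lambda(y-x^2),\qquad x(0)=y(0)=1,
\end{equation}
has the solution $(e^{-t},e^{-2t})$ for every $\lambda$. The experiments in \cite{fbsy} use $N=3M$, which Theorem \ref{thm:sharp} does not cover. The shape bound proposed there is
\[
\alpha=\frac{\lambda/h}{N+\lambda h+(\lambda h)^2+(\lambda h)^3},
\]
which tends to zero as $\lambda\to\infty$. With a fixed regularization, this causes locking for any width.

\begin{proposition}
Fix $h>0$, $\delta>0$, $N\ge1$ and $M\ge2$, and let $\alpha\to0$ as $\lambda\to\infty$. Apply the PI-RPNN \eqref{eq:rpnn} to \eqref{eq:kaps}, with weights whose loss \eqref{eq:coll} is at most that of $w=0$. Then, for every draw and every fixed $n$, $u_n\to(1,1)$ as $\lambda\to\infty$.
\end{proposition}
\begin{proof}
Suppose that $u_n\to(1,1)$ and that $\lambda(y_n-x_n^2)$ is bounded, as is true for $n=0$. The loss of $w=0$ is then bounded, and hence so are the trained weights and residuals. The curve and its derivative are therefore bounded on the window. By the second equation of \eqref{eq:kaps}, $\lambda(y-x^2)$ is bounded at every $c_i$, including $c_M=t_{n+1}$.

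Along any subsequence on which the weights converge, the curve tends to an affine function $(1+a\tau,1+b\tau)$ of $\tau=t-t_n$. This limit satisfies $1+b\tau=(1+a\tau)^2$ at two distinct positive values of $\tau$, which forces $a=b=0$. Hence $u_{n+1}\to(1,1)$.
\end{proof}

\subsection{A nonlinear diffusion-reaction PDE problem}
Consider $u_t=\nu u_{xx}-W'(u)$ with $\nu>0$ and periodic boundary conditions, where $W$ is bounded below and $|W''|\le\Lambda$. An example is the Allen--Cahn potential with quadratic tails. Centred differences give an energy of the form in Theorem \ref{thm:semi}, in which $A$ has norm of order $\nu/\Delta x^2$. For a fixed feature space $V$, the dissipation inequality \eqref{eq:strict} holds whenever $h\Lambda\le c_0$, with the same constants for every mesh and every $\nu$.

\section{Conclusions}
Time-marching residual minimization has a Lyapunov function on every gradient system, for every architecture and every constant step size, as soon as each window is trained at least as well as the mirror image of the previous one. This holds for the integral loss, and for collocation with the additional term in \eqref{eq:hinge}. For exactly minimized RPNNs on semilinear gradient systems, the same symmetry gives strict dissipation with constants independent of stiffness and dimension.

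Stability does not make these schemes uniformly convergent. On curved slow manifolds, the oversampled PI-RPNNs of Theorem \ref{thm:sharp} obey the sharp restriction $\lambda h^{N+1}\to0$, and trained networks face the lower bounds of Theorem \ref{thm:deep}. These results hold for global minimizers, so a better optimizer cannot remove them. In the setting of Theorem \ref{thm:sharp}, rescaling the fast residuals removes the restriction.

We have not treated variable step sizes, initial layers in the convergence analysis, or stability without gradient structure. We also do not know whether the weight condition \eqref{eq:kappa} can be removed.

\end{document}
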